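# Combining belief functions without counting shared evidence twice

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines all rules for combining $n$ normal belief functions, on arbitrary finite frames, that satisfy four requirements. The rules must be equivariant with respect to vacuous extensions, preserve certainty, commute with Dempster's conditioning, and create only intersections of focal sets when all their arguments are equal. No independence, associativity, linearity, or continuity is assumed. Up to normalization, each such rule is a homogeneous polynomial in the commonality functions, with coefficients that depend only on the ratios of the contour functions. Its degree is the number of times it counts evidence shared by all sources, and the idempotent rules of the class count that evidence exactly once. Among the commutative, idempotent rules of the class, exactly one is most cautious in the commonality order. It has a closed form, valid also for dogmatic belief functions. An idempotent rule of the class that respects a weak unanimity condition must follow one fixed source, conditioned on the certainties of the others. The degree-one representation is also proved for distributive rules on non-normal belief functions.

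*Key words:* Dempster-Shafer theory, combination rule, dependence, double counting, idempotency, conditioning, geometric pooling

## 1. Introduction

Dempster's rule [5, 17] is meant for independent sources of information. When two sources have both used the same piece of evidence, the rule counts that piece twice. If only the belief functions are reported, the common piece cannot in general be identified and removed. What is needed then is a rule that counts shared evidence once without being told what is shared.

Idempotent rules for possibly dependent sources have been studied in [3, 4, 6, 7, 15, 20]. Idempotency prevents double counting in the extreme case where the sources share everything. Cattaneo [4] isolated basic requirements for such rules, among them equivariance with respect to vacuous extensions and certainty preservation, and constructed two families of rules satisfying them. Since a most cautious common specialization of the arguments need not exist, both families depend on the choice of an approximation method.

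The cautious rule of Denœux [6] has a stronger property than idempotency: Dempster's rule distributes over it, so that a shared piece of evidence is counted once. However, it is defined only for non-dogmatic belief functions. This excludes probability distributions, and also the simplest kind of shared evidence, namely a fact known to all sources. For such a fact, distributivity says that the rule commutes with Dempster's conditioning.

The present paper determines the rules that commute with conditioning and satisfy the two basic requirements above. The only further assumption is that combining a belief function with itself creates only intersections of its focal sets. This holds for Dempster's rule and for every idempotent rule. We call the resulting rules *admissible*. The requirements are discussed in Section 3, after the mathematical tools have been introduced in Section 2.

The main result, in Section 4, is a one-to-one parametrization of the admissible rules. It shows that each of them counts shared evidence a fixed integer number of times. In particular, an idempotent admissible rule never counts shared evidence twice, although this was required only for shared facts and for identical reports. Section 5 identifies the most cautious commutative, idempotent admissible rule, proves a dictatorship theorem for admissible rules, and treats non-normal belief functions. All proofs are collected in Appendix A.

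The closest earlier results are of two kinds. The first are the axiomatic justifications of Dempster's rule [8, 13, 14, 16, 18, 19]. In particular, Klawonn and Smets [14] derived its unnormalized version from commutation with conditioning, assuming that evidence acts linearly through a specialization matrix. The axioms of these works are designed to single out one rule. The second kind concerns probability distributions, for which the analogue of distributivity is external Bayesianity. Under additional assumptions this property characterizes the weighted geometric means [9, 10]. The same means are used for fusion under unknown dependence, as in covariance intersection [2, 11]. The rule of Subsection 5.1 extends the equally weighted geometric mean to belief functions.

## 2. Some definitions and a representation result

The terminology follows [4]. A *frame* is a finite, nonempty set $S$. A *basic belief assignment (bba)* on $S$ is a probability distribution $m$ on $2^S$, and its *focal sets* are the sets of positive mass. It is *normal* if $m(\varnothing)=0$, *dogmatic* if $m(S)=0$, and *vacuous* if $m(S)=1$. Its *commonality function*, *contour function*, and *core* are
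$$Q(A)=\sum_{B\supseteq A}m(B),\qquad \pi(x)=Q(\{x\}),\qquad C(m)=\{x\in S:\pi(x)>0\}.$$
Commonality functions will be evaluated only on nonempty sets, and $\propto$ denotes equality up to a positive constant factor.

If the cores of $m$ and $m'$ meet, their *Dempster combination* $m\oplus m'$ is the normal bba with commonality function proportional to $QQ'$. We write $m^{\oplus k}$ for the combination of $k$ copies of $m$. The *conditional* $m[B]$ is the combination of $m$ with the bba whose only focal set is $B$. A refinement of $S$ is given by a surjection $f$ from a frame $S'$ onto $S$. The *vacuous extension* $m^{\uparrow f}$ is the bba on $S'$ with commonality function $A\mapsto Q(f(A))$.

The number $n\ge2$ of sources is fixed. Vectors in $\mathbb R^n$ are multiplied componentwise, and $\mathbf 1=(1,\dots,1)$. For $\kappa\in\{0,1,2,\dots\}^n$ we write $|\kappa|=\sum_i\kappa_i$, $\kappa!=\prod_i\kappa_i!$, and $t^\kappa=\prod_it_i^{\kappa_i}$, with $0^0=1$. A positive function $g$ is *multiplicative* if $g(st)=g(s)g(t)$.

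The *direction* of $t\in(0,\infty)^n$ is $d(t)=t/(t_1+\dots+t_n)$. Let $\Delta$ be the set of all directions, and let $r_0=d(\mathbf 1)$. For $\lambda\in(0,\infty)^n$ and $R\subseteq\Delta$, put $\lambda R=\{d(\lambda r):r\in R\}$.

### 2.1. Commonality kernels

A *kernel* on a possibly infinite set $V$ is a real function $K$ on the finite, nonempty subsets of $V$ such that
$$K(T;R):=\sum_{T\subseteq U\subseteq R}(-1)^{|U\setminus T|}K(U)\ \ge\ 0\tag{1}$$
for all finite $R\subseteq V$ and all nonempty $T\subseteq R$.

By Möbius inversion, the kernels on a frame are exactly the functions $A\mapsto\sum_{T\supseteq A}w(T)$, with nonnegative *weights* $w(T)$ on the nonempty subsets. Hence a nonzero kernel on a frame is proportional to the commonality function of exactly one normal bba, obtained by dividing the weights by their sum.

Sums, products, and nonnegative multiples of kernels are kernels. So are $A\mapsto K(f(A))$, for any mapping $f$ into $V$, and the extension of a kernel by zero to a larger set. If $c:V\to[0,\infty)$, then $A\mapsto\min_{x\in A}c(x)$ is a kernel. On a frame, its weights are carried by the nested sets $\{x:c(x)\ge u\}$.

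### 2.2. Invariant kernels

Consider $n$ disjoint lines $\mathbb R\times\{i\}$, one for each source. Let $\mathcal A$ be the ring of finite unions of bounded intervals $[a,b)\times\{i\}$. For $G\in\mathcal A$, let $\ell(G)=(\ell_1(G),\dots,\ell_n(G))$ be the vector of the lengths of its parts on the $n$ lines. Define
$$\mathcal U=\{E\in\mathcal A:\ell(E)\in(0,\infty)^n\},$$
and call $d(E)=d(\ell(E))$ the direction of $E\in\mathcal U$.

As in Dempster's model [5], a point of the $i$-th line will stand for a possible state of the $i$-th source. An element of a frame will be encoded by the set of the states in which it is considered possible. In this way $\mathcal U$ can accommodate all frames and all arguments of a rule at once.

For $\lambda\in(0,\infty)^n$, a finite family $(G'_j)_{j\in J}$ in $\mathcal A$ is *$\lambda$-similar* to $(G_j)_{j\in J}$ if
$$\ell\Big(\bigcap_{j\in A}G'_j\Big)=\lambda\,\ell\Big(\bigcap_{j\in A}G_j\Big)\qquad\text{for all nonempty }A\subseteq J.$$

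**Theorem 1.** *Let $\Phi$ be a nonzero kernel on $\mathcal U$, and let $\chi:(0,\infty)\to(0,\infty)$ be multiplicative. Assume the following.*

*(a) $\Phi(\{E'_j:j\in J\})=\chi(c)\,\Phi(\{E_j:j\in J\})$ whenever $(E'_j)$ is $c\mathbf 1$-similar to $(E_j)$.*

*(b) Let $E,F\in\mathcal U$ have the same direction $r$. If $E\cap F=\varnothing$, then $\Phi(\{E,F\})=0$. If $E\cap F$ is an element of $\mathcal U$ with direction $r$, then*
$$\Phi(\{E,F\})=\Phi(\{E\cap F\})=\Phi(\{E,F,E\cap F\}).$$

*Then $\chi(c)=c^k$ for an integer $k\ge1$, and there are kernels $K_\kappa$ on $\Delta$ such that*
$$\Phi(\mathcal B)=\sum_{|\kappa|=k}\ell\big(\textstyle\bigcap\mathcal B\big)^\kappa\,K_\kappa\big(d(\mathcal B)\big)\tag{2}$$
*for all finite, nonempty $\mathcal B\subseteq\mathcal U$, where $d(\mathcal B)=\{d(E):E\in\mathcal B\}$.*

## 3. On the requirements for combination rules

A *profile* on a frame $S$ is an $n$-tuple $\mathbf m=(m_1,\dots,m_n)$ of normal bba's whose *common core* $C(\mathbf m)=C(m_1)\cap\dots\cap C(m_n)$ is not empty. A *rule* assigns to each profile on each frame a normal bba $\langle\mathbf m\rangle$ on that frame. We denote the commonality and contour functions of $m_i$ by $Q_i$ and $\pi_i$, and those of $\langle\mathbf m\rangle$ by $Q_{\mathbf m}$ and $\pi_{\mathbf m}$. A rule is *commutative* if the order of its arguments is irrelevant, and *idempotent* if $\langle m,\dots,m\rangle=m$.

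### 3.1. Admissible rules

A rule is *admissible* if it satisfies the following four requirements.

- **(R1)** *Equivariance with respect to vacuous extensions:* $\langle m_1^{\uparrow f},\dots,m_n^{\uparrow f}\rangle=\langle\mathbf m\rangle^{\uparrow f}$.
- **(R2)** *Certainty preservation:* $C(\langle\mathbf m\rangle)\subseteq C(\mathbf m)$.
- **(R3)** *Commutation with conditioning:* if $B$ meets $C(\mathbf m)$, then $\langle\mathbf m\rangle[B]$ is defined and equals $\langle m_1[B],\dots,m_n[B]\rangle$.
- **(R4)** *Conjunctivity on equal arguments:* each focal set of $\langle m,\dots,m\rangle$ is an intersection of one or more focal sets of $m$.

The first two are taken from [4, Subsection 4.1]. The third says that a fact compatible with the certainties of the sources may be announced before or after the combination, with the same outcome. Together with (R2), it implies $C(\langle\mathbf m\rangle)=C(\mathbf m)$.

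Conditioning renormalizes each argument by its own factor, so (R3) makes the rule insensitive to these factors. Cattaneo [4, Subsection 3.1] observed that Dempster's rule has this insensitivity, whereas the possible combinations under unknown dependence lack it. Theorem 2 shows which rules remain when it is required.

The fourth requirement does not presuppose any dependence structure. It holds for every idempotent rule. It also holds whenever the result is the normalized distribution of $X_1\cap\dots\cap X_n$, where the $X_i$ are random sets with distributions $m_i$ and an arbitrary joint distribution.

### 3.2. Shared evidence

Suppose that all sources have combined their own information with the same independent piece of evidence $m$. A rule is *distributive* if
$$\langle m_1\oplus m,\dots,m_n\oplus m\rangle=\langle m_1,\dots,m_n\rangle\oplus m\tag{3}$$
for all normal $m$ whose core meets $C(\mathbf m)$. In particular, the right-hand side must be defined. This is the sense in which we say that shared evidence is counted once. It is the property of the cautious rule emphasized in [6], here required also for dogmatic bba's.

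## 4. The classification of the admissible rules

For a profile $\mathbf m$, write $\mathbf Q(A)=(Q_1(A),\dots,Q_n(A))$, and define
$$\rho(x)=d\big(\pi_1(x),\dots,\pi_n(x)\big)\qquad\text{for }x\in C(\mathbf m).$$
Thus $\rho(x)$ records only the ratios of the plausibilities that the sources assign to $x$.

A *coefficient system* of integer *degree* $k\ge1$ consists of a multiplicative function $g:(0,\infty)^n\to(0,\infty)$ and kernels $K_\kappa$ on $\Delta$, for $|\kappa|=k$, such that
$$\sum_{|\kappa|=k}K_\kappa(\{r_0\})=1\qquad\text{and}\qquad\lambda^\kappa K_\kappa(\lambda R)=g(\lambda)\,K_\kappa(R)\tag{4}$$
for all $\kappa$, all $\lambda\in(0,\infty)^n$, and all finite, nonempty $R\subseteq\Delta$.

**Theorem 2.** *The formula*
$$Q_{\mathbf m}(A)\ \propto\ \begin{cases}\displaystyle\sum_{|\kappa|=k}\mathbf Q(A)^\kappa\,K_\kappa(\rho(A))&\text{if }A\subseteq C(\mathbf m),\\[1mm]0&\text{otherwise}\end{cases}\tag{5}$$
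*establishes a one-to-one correspondence between the coefficient systems and the admissible rules. The rule corresponding to a system of degree $k$ satisfies $\pi_{\mathbf m}\propto g(\pi_1,\dots,\pi_n)$ on $C(\mathbf m)$, and*
$$\langle m_1\oplus m,\dots,m_n\oplus m\rangle=\langle m_1,\dots,m_n\rangle\oplus m^{\oplus k}\tag{6}$$
*for all normal $m$ whose core meets $C(\mathbf m)$. In particular, $\langle m,\dots,m\rangle=m^{\oplus k}$.*

We call $k$ the degree of the rule. Neither its existence nor its integrality was assumed. For partially dependent sources, families of rules leading from an idempotent rule to the rule for independent sources have been proposed [6, 12]. By Theorem 2, no pointwise continuous path of admissible rules joins an idempotent rule to Dempster's rule, because the degree is constant along such a path.

**Example 1.** Let $g$ be multiplicative with $g(c\mathbf 1)=c^k$, and let $w_\kappa\ge0$, for $|\kappa|=k$, have sum 1. Then
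$$K_\kappa(R)=w_\kappa\min_{r\in R}\frac{g(r)}{r^\kappa}$$
defines a coefficient system. Dempster's rule is the case $k=n$, $g(t)=t_1\cdots t_n$, and $w_{\mathbf 1}=1$. Setting $K_\kappa(R)=0$ for $|R|\ge2$, and keeping the values on singletons, gives another system with the same $g$. Convex combinations of systems with the same $g$ are again systems.

**Theorem 3.** *For a rule satisfying (R1) and (R2), the following are equivalent:*

1. *the rule is idempotent and satisfies (R3);*
2. *the rule is distributive;*
3. *the rule is admissible of degree 1.*

In degree 1, write $K_i$ for the kernel indexed by the $i$-th unit vector. On the common core, (5) becomes
$$Q_{\mathbf m}(A)\propto\sum_{i=1}^nQ_i(A)\,K_i(\rho(A)).$$
The result is therefore a mixture of the sources, each first combined by Dempster's rule with a bba that depends on the profile only through $\rho$. The sources interact only through their contour functions.

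## 5. On the rules that count shared evidence once

### 5.1. The geometric rule

In view of the probabilistic case, the obvious candidate for a commutative, distributive rule is the geometric mean of the commonality functions. But this need not be a kernel. On a three-element frame, let $m_1$ be uniform on the two-element subsets and let $m_2$ be vacuous. Then $\sqrt{Q_1Q_2}$ gives each singleton the negative weight $\sqrt{2/3}-2\sqrt{1/3}$.

Theorem 2 leads to a different formula. For $x\in C(\mathbf m)$, put
$$c_i(x)=\frac{\big(\pi_1(x)\cdots\pi_n(x)\big)^{1/n}}{\pi_i(x)}.$$
The *geometric rule* is defined by
$$Q^*_{\mathbf m}(A)\ \propto\ \sum_{i=1}^nQ_i(A)\,\min_{x\in A}c_i(x)\tag{7}$$
for $A\subseteq C(\mathbf m)$, and $Q^*_{\mathbf m}(A)=0$ otherwise.

A larger commonality function describes a more cautious state of belief. Among the common specializations of a profile there need not be a largest one [4, Section 5]. Among the commutative, idempotent admissible rules there is, and the same rule attains it for all profiles.

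**Theorem 4.** *The geometric rule is admissible, commutative, idempotent, and distributive, and it is continuous on the set of profiles on each frame. Every commutative, idempotent admissible rule satisfies*
$$Q_{\mathbf m}\le Q^*_{\mathbf m}$$
*for all profiles $\mathbf m$.*

The rule can be computed directly from the focal sets. For each $i$, let $u_1<\dots<u_p$ be the values of $c_i$, and put $u_0=0$. For each focal set $B$ of $m_i$ and each $j$, assign the weight $m_i(B)(u_j-u_{j-1})$ to the set $\{x\in B\cap C(\mathbf m):c_i(x)\ge u_j\}$. Then discard the empty set and normalize. The number of focal sets of the result is at most $|S|$ times the total number of focal sets of the arguments. For probability distributions, the result is their normalized geometric mean.

**Example 2.** Let $n=2$ and $S=\{a,b\}$. Let $m_1(\{a\})=m_1(S)=\frac12$ and $m_2(\{b\})=m_2(S)=\frac12$. The geometric rule assigns mass $\frac13$ to each of $\{a\}$, $\{b\}$, and $S$, which in this example is also $m_1\oplus m_2$. If the sources report $m_1\oplus m$ and $m_2\oplus m$ for some undisclosed $m$, the geometric rule therefore returns $m_1\oplus m_2\oplus m$. Dempster's rule returns $m_1\oplus m_2\oplus m\oplus m$.

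**Example 3.** On the same frame, let $m_1(\{a\})=\frac34$ and $m_1(S)=\frac14$, and let $m_2$ be vacuous. The geometric rule assigns the masses $\frac59$, $\frac19$, $\frac13$ to $\{a\}$, $\{b\}$, $S$, respectively. Thus the vacuous bba is not neutral, and the rule lacks the absorption property of [4]. Moreover, it gives some belief to $b$, although neither source does. By Theorem 4, every commutative, idempotent admissible rule has $Q_{\mathbf m}(\{a\})\le\frac89$ here, and so assigns mass at least $\frac19$ to $\{b\}$.

### 5.2. Unanimity and dictatorship

The last defect in Example 3 cannot be removed by weighting the sources unequally, unless a single source receives all the weight. Say that a rule *respects unanimity* if, on the frame $\{a,b\}$,
$$m_1(\{b\})=\dots=m_n(\{b\})=0\quad\Longrightarrow\quad\langle\mathbf m\rangle(\{b\})=0.$$

**Theorem 5.** *An admissible rule respects unanimity if and only if there is a fixed $\kappa\ne0$ such that $Q_{\mathbf m}\propto\mathbf Q^\kappa$ on the subsets of $C(\mathbf m)$, for all profiles. For an admissible rule that respects unanimity, it follows that:*

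- *if it is idempotent, there is an index $i$ such that $\langle\mathbf m\rangle=m_i[C(\mathbf m)]$ for all profiles;*
- *if it is commutative, there is an integer $j\ge1$ such that $\langle\mathbf m\rangle=(m_1\oplus\dots\oplus m_n)^{\oplus j}$ for all profiles.*

*In particular, it cannot be both idempotent and commutative.*

This resembles Arrow's theorem [1], with (R3) in the role of independence of irrelevant alternatives. The two families of [4] are commutative and idempotent, satisfy (R1) and (R2), and respect unanimity by absorption. Hence no choice of approximation method makes them satisfy (R3). Likewise, the normalized cautious rule [6] has no distributive extension to all profiles that satisfies (R1) and (R2).

There is no such obstruction for consonant bba's alone, that is, for bba's with nested focal sets. The formula
$$Q_{\mathbf m}(A)\propto\min_{x\in A}\big(\pi_1(x)\cdots\pi_n(x)\big)^{1/n}$$
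defines a commutative rule that satisfies (R1)–(R3), respects unanimity, and is idempotent on consonant bba's. It maps $n$ copies of a uniform probability distribution to the vacuous bba. It therefore also shows that (R4) cannot be omitted from Theorems 2 and 5.

### 5.3. Non-normal belief functions

In the transferable belief model [18], bba's are not normalized. An *unnormalized rule* assigns a bba to every $n$-tuple of bba's on every frame. For such a rule, we require the inclusion in (R2) also when $C(\mathbf m)=\varnothing$. Distributivity means that (3) holds for all bba's, with $\oplus$ replaced by the unnormalized combination, whose commonality function is the product $QQ'$.

**Theorem 6.** *An unnormalized rule satisfies (R1) and (R2) and is distributive if and only if there are kernels $K_1,\dots,K_n$ on $\Delta$ such that, for all $\mathbf m$ and all nonempty $A$,*
$$Q_{\mathbf m}(A)=\begin{cases}\sum_{i=1}^nQ_i(A)\,K_i(\rho(A))&\text{if }A\subseteq C(\mathbf m),\\0&\text{otherwise.}\end{cases}\tag{8}$$

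The mixture structure is thus not an effect of normalization. The conditions (4), however, are no longer necessary, and this gives more freedom.

**Example 4.** Let
$$K_i(R)=\frac1n\min_{r\in R}\frac{\min_jr_j}{r_i}.$$
Each term of (8) then has total weight at most $\frac1n$, so (8) defines a bba, with the remaining mass on $\varnothing$. This unnormalized rule is commutative, idempotent, and distributive, and it respects unanimity for normal arguments. Its contour function is $\min_i\pi_i$, as in the minimum rule of possibility theory. Hence Theorem 5 does not carry over to unnormalized rules, which can make use of the conflicts $m_i(\varnothing)$.

## 6. Conclusion

For rules on normal belief functions that are equivariant and preserve certainty, counting shared evidence once is equivalent to idempotency together with commutation with conditioning. These rules are the degree-one case of the classification of all admissible rules. Among the commutative ones, the geometric rule is the most cautious, and it needs no approximation step. Its violation of unanimity is unavoidable within that class.

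The proofs use frames of arbitrary size and dogmatic bba's. They do not classify the rules defined on a single fixed frame, or only for non-dogmatic bba's.

## A. Proofs of theorems

**Proof of Theorem 1.** For $E\in\mathcal U$, let $\varphi(E)=\{\omega\subseteq\mathcal U:E\in\omega\}$, and put $\varphi(\varnothing)=\varnothing$. Each member of the ring generated by these sets is, for some finite $\mathcal S\subseteq\mathcal U$, a disjoint union of sets
$$\{\omega:\omega\cap\mathcal S=\mathcal T\},\qquad\varnothing\ne\mathcal T\subseteq\mathcal S.$$
Give such a set the measure $\Phi(\mathcal T;\mathcal S)\ge0$. By (1), for $E\notin\mathcal S$,
$$\Phi(\mathcal T;\mathcal S)=\Phi(\mathcal T;\mathcal S\cup\{E\})+\Phi(\mathcal T\cup\{E\};\mathcal S\cup\{E\}).$$
We therefore obtain a finitely additive measure $\mu$ on the ring, with finite values, such that $\mu(\bigcap_{E\in\mathcal B}\varphi(E))=\Phi(\mathcal B)$. Equalities and inclusions in this ring will be understood up to $\mu$-null sets. Each argument below uses only finitely many of them at a time.

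Condition (b) now reads
$$\varphi(E)\cap\varphi(F)=\varphi(E\cap F)\tag{9}$$
whenever $E,F$ have direction $r$, and $E\cap F$ is empty or has direction $r$. In particular, $\varphi$ is monotonic on the sets of a given direction.

Any $G\in\mathcal A$ can be *padded* to a set of any given direction $r$, by adding a disjoint set with length vector $cr-\ell(G)$ for a large $c$. Since the lines are unbounded, we always choose the added sets disjoint from one another and from all other sets under consideration.

*Step 1: extension to all of $\mathcal A$.* Let $E_1,E_2,F$ have direction $r$, with $E_1\cap E_2\subseteq F$. Pad $E_1\cup F$ and $E_2\cup F$ to sets $E'_1,E'_2$ of direction $r$. Then $E'_1\cap E'_2=F$, and (9) gives
$$\varphi(E_1)\cap\varphi(E_2)\subseteq\varphi(E'_1)\cap\varphi(E'_2)=\varphi(F).$$

For $G\in\mathcal A$, choose $E_1,E_2$ of direction $r$ with $E_1\cap E_2=G$, for instance by padding $G$ twice. Define
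$$\varphi_r(G)=\varphi(E_1)\cap\varphi(E_2).$$
The preceding inclusion shows that $\varphi_r(G)$ does not depend on the choice, and that $\varphi_r$ is monotonic. Moreover, $\varphi_r(\varnothing)=\varnothing$, and $\varphi_r(E)=\varphi(E)$ if $E$ has direction $r$.

Given $G,G'\in\mathcal A$, pad them to sets $E,E'$ of direction $r$, so that $E\cap E'=G\cap G'$. Then $\varphi_r(G)\cap\varphi_r(G')\subseteq\varphi(E)\cap\varphi(E')=\varphi_r(G\cap G')$. Together with monotonicity, this gives
$$\varphi_r(G)\cap\varphi_r(G')=\varphi_r(G\cap G').\tag{10}$$

Condition (a) extends as follows. Let $(G'_j)$ be $c\mathbf 1$-similar to $(G_j)$, and let $r_j\in\Delta$. Pad each $G_j$ twice to direction $r_j$, and pad each $G'_j$ twice using $c$ times the same lengths. The two resulting families in $\mathcal U$ are again $c\mathbf 1$-similar. By (a) and inclusion–exclusion, the measure of any set formed from the $\varphi_{r_j}(G_j)$ by unions, intersections, and differences is multiplied by $\chi(c)$ when each $G_j$ is replaced by $G'_j$. We refer to this property as *invariance*.

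*Step 2: comparison of different directions.* We claim that
$$\varphi_r(G)\cap\varphi_s(G')\subseteq\varphi_s(G)\tag{11}$$
for all $r,s\in\Delta$ and all $G,G'\in\mathcal A$. By monotonicity, we may assume $G'=G\cup H_1$ with $H_1$ disjoint from $G$. Choose $H_2,\dots,H_N$ with the same length vector as $H_1$, such that $G,H_1,\dots,H_N$ are pairwise disjoint. Put
$$Z_j=\big(\varphi_r(G)\cap\varphi_s(G\cup H_j)\big)\setminus\varphi_s(G).$$
These sets are pairwise disjoint by (10), and have equal measures by invariance. Hence $N\mu(Z_1)\le\mu(\varphi_r(G))<\infty$ for every $N$. So $\mu(Z_1)=0$, which proves (11).

From (10) and (11) we obtain, for every finite, nonempty $\mathcal B\subseteq\mathcal U$,
$$\bigcap_{E\in\mathcal B}\varphi(E)=\bigcap_{r\in d(\mathcal B)}\varphi_r\big(\textstyle\bigcap\mathcal B\big).\tag{12}$$

*Step 3: a counting formula.* Fix a finite $R\subseteq\Delta$ and a nonempty $T\subseteq R$. Define
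$$\psi(G)=\bigcap_{r\in T}\varphi_r(G)\ \setminus\bigcup_{s\in R\setminus T}\varphi_s(G).$$
Then $\psi(\varnothing)=\varnothing$, and we claim that
$$\psi(G)\cap\psi(G')=\psi(G\cap G').\tag{13}$$
The inclusion from left to right follows from (10). For the converse, take any $r\in T$. By (11), $\varphi_r(G\cap G')\cap\varphi_s(G)\subseteq\varphi_s(G\cap G')$. So $\psi(G\cap G')$ is disjoint from $\varphi_s(G)$ for each $s\in R\setminus T$, and is therefore contained in $\psi(G)$. The same holds with $G'$ in place of $G$.

By invariance, $\mu(\psi(G))=p_{T,R}(\ell(G))$ for a function $p=p_{T,R}$ on $[0,\infty)^n$ satisfying $p(ct)=\chi(c)p(t)$. By (13), $p$ is nondecreasing in each coordinate.

Call the intervals $[z,z+1)\times\{i\}$, with $z$ an integer, *cells*. For a finite union of cells $H$, let
$$D_H=\psi(H)\setminus\bigcup_{H'\subsetneq H}\psi(H'),$$
where $H'$ also ranges over unions of cells. By invariance, $\mu(D_H)$ depends only on $\kappa=\ell(H)$. Denote it by $\nu_\kappa$, and note that $\nu_\kappa\ge0$ and $\nu_0=0$.

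If $G$ is a finite union of cells, the sets $D_H$ with $H\subseteq G$ partition $\psi(G)$. Indeed, they are disjoint and contained in $\psi(G)$ by (13), and each $\omega\in\psi(G)$ lies in $D_H$ for a minimal $H\subseteq G$ with $\omega\in\psi(H)$. Consequently, for every vector $t$ of nonnegative integers,
$$p(t)=\sum_\kappa\nu_\kappa\prod_{i=1}^n\binom{t_i}{\kappa_i}.\tag{14}$$

*Step 4: homogeneity.* Since $\Phi$ is a nonzero kernel, $\Phi(\{E\})>0$ for some $E$. For $T=R=\{d(E)\}$, the function $p$ is therefore not identically zero. Its monotonicity implies that $\chi$ is nondecreasing. As $\chi$ is multiplicative, $\chi(c)=c^k$ for some real $k\ge0$.

Now let $T,R$ be arbitrary again. For every positive integer $c$, (14) gives
$$c^kp(\mathbf 1)=p(c\mathbf 1)\ge\nu_\kappa\prod_{i=1}^n\binom c{\kappa_i}.$$
Hence $\nu_\kappa=0$ when $|\kappa|>k$. Apply (14) to $ct$, divide by $c^k$, and let the integer $c$ tend to infinity. This gives
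$$p(t)=\sum_{|\kappa|=k}\frac{\nu_\kappa}{\kappa!}\,t^\kappa\tag{15}$$
for integer vectors $t$, where the sum is empty if $k$ is not an integer. The identity extends to rational vectors by homogeneity, and then to $[0,\infty)^n$ by monotonicity. Since one of the functions $p$ is nonzero and $\nu_0=0$, the number $k$ is a positive integer.

Let $K_\kappa(R)$ be the coefficient of $t^\kappa$ in $p_{R,R}$. By inclusion–exclusion,
$$p_{T,R}=\sum_{T\subseteq U\subseteq R}(-1)^{|U\setminus T|}p_{U,U}.$$
So $K_\kappa(T;R)$ is the coefficient of $t^\kappa$ in $p_{T,R}$, which is nonnegative by (15). Thus each $K_\kappa$ is a kernel. Taking measures in (12) gives (2). □

**Proof of Theorem 2.** *Every system defines an admissible rule.* Let $\widetilde Q_{\mathbf m}$ be the right-hand side of (5). It is a kernel by the closure properties of Subsection 2.1. Taking $\lambda=t$ and $R=\{r_0\}$ in (4) gives
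$$\sum_{|\kappa|=k}t^\kappa K_\kappa(\{d(t)\})=g(t).\tag{16}$$
Hence $\widetilde Q_{\mathbf m}(\{x\})=g(\pi_1(x),\dots,\pi_n(x))>0$ for $x\in C(\mathbf m)$. So (5) defines a normal bba with core $C(\mathbf m)$ and the stated contour function. Under a vacuous extension along $f$, the functions $Q_i$ and $\rho$ are composed with $f$, and the common core is replaced by its preimage. This proves (R1).

Let $m$ have commonality function $Q$ and a core that meets $C(\mathbf m)$. The profile $\mathbf m'=(m_1\oplus m,\dots,m_n\oplus m)$ has commonality functions $\lambda_iQ_iQ$, for some $\lambda\in(0,\infty)^n$. For $A\subseteq C(\mathbf m)\cap C(m)$, (4) gives
$$\widetilde Q_{\mathbf m'}(A)=Q(A)^k\sum_{|\kappa|=k}\mathbf Q(A)^\kappa\lambda^\kappa K_\kappa(\lambda\rho(A))=g(\lambda)\,Q(A)^k\,\widetilde Q_{\mathbf m}(A).$$
For all other nonempty $A$, the first and last expressions both vanish. This proves (6), and (R3) is the special case in which $m$ has a single focal set. Vacuous arguments give the vacuous result, so (6) also gives $\langle m,\dots,m\rangle=m^{\oplus k}$, and hence (R4).

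For the rest of the proof, fix an admissible rule.

*Locality.* Let $\mathbf m$ and $\mathbf m'$ be profiles on $S$ and $S'$, let $\varnothing\ne B\subseteq C(\mathbf m)$, and let $f:B\to S'$. We claim that, as functions of the nonempty sets $A\subseteq B$,
$$Q_i(A)\propto Q'_i(f(A))\text{ for each }i\quad\Longrightarrow\quad Q_{\mathbf m}(A)\propto Q_{\mathbf m'}(f(A)),\tag{17}$$
where the factors on the left may depend on $i$.

Let $\mathbf m^B$ be the profile on the frame $B$ whose commonality functions are proportional to the restrictions of the $Q_i$. Choose $h:S\to B$ equal to the identity on $B$. Then $(m_i^B)^{\uparrow h}[B]=m_i[B]$ for each $i$. By (R3) and (R1),
$$\langle\mathbf m\rangle[B]=\langle\mathbf m^B\rangle^{\uparrow h}[B].$$
Thus $Q_{\mathbf m}\propto Q_{\mathbf m^B}$ on the subsets of $B$. Under the hypothesis of (17), we have $f(B)\subseteq C(\mathbf m')$, so the same statement holds for $\mathbf m'$ and $f(B)$. Moreover, $\mathbf m^B$ is the vacuous extension of $(\mathbf m')^{f(B)}$ along $f$. Now (R1) proves (17).

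*A kernel on $\mathcal U$.* Let $E_0=[0,1)\times\{1,\dots,n\}$. For a finite $\mathcal S\subseteq\mathcal U$ containing $E_0$, let $\mathbf m_{\mathcal S}$ be the following profile on the frame $\mathcal S$. Its $i$-th component is the distribution of $\{E\in\mathcal S:u\in E\}$, where $u$ is uniform on the part of $\bigcup\mathcal S$ lying on the $i$-th line. Its $i$-th commonality function is proportional to $\mathcal B\mapsto\ell_i(\bigcap\mathcal B)$, and its common core is $\mathcal S$. Define
$$\Phi(\mathcal B)=\frac{Q_{\mathbf m_{\mathcal S}}(\mathcal B)}{Q_{\mathbf m_{\mathcal S}}(\{E_0\})}\qquad\text{for }\varnothing\ne\mathcal B\subseteq\mathcal S.$$
By (R3), $Q_{\mathbf m_{\mathcal S}}$ is positive on singletons. By (17), the quotient does not change when $\mathcal S$ is enlarged. So $\Phi$ is a kernel on $\mathcal U$, positive on singletons.

For any profile $\mathbf m$ and any $f:C(\mathbf m)\to\mathcal U$, (17) now gives, on the subsets of $C(\mathbf m)$,
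$$Q_i(A)\propto\ell_i\big(\textstyle\bigcap f(A)\big)\text{ for each }i\quad\Longrightarrow\quad Q_{\mathbf m}(A)\propto\Phi(f(A)).\tag{18}$$

*The conditions of Theorem 1.* Let $(E'_j)_{j\in J}$ be $\lambda$-similar to $(E_j)_{j\in J}$ in $\mathcal U$. Consider the profile on the frame $J$ with $Q_i(A)\propto\ell_i(\bigcap_{j\in A}E_j)$. Applying (18) to both $j\mapsto E_j$ and $j\mapsto E'_j$ gives a constant $\gamma>0$ such that
$$\Phi(\{E'_j:j\in A\})=\gamma\,\Phi(\{E_j:j\in A\})\qquad\text{for all nonempty }A\subseteq J.\tag{19}$$

If $\ell(E)=\ell(F)$, then $(F,E)$ is $\mathbf 1$-similar to $(E,F)$. In this case (19) gives $\gamma^2=1$, and so $\Phi(\{E\})=\Phi(\{F\})$. Hence $\Phi(\{E\})=g(\ell(E))$ for a positive function $g$ with $g(\mathbf 1)=1$.

Stretching the $i$-th line by the factor $\lambda_i$, for each $i$, turns every family into a $\lambda$-similar one. Applied to $(E_0,E)$, this gives $g(\lambda t)=g(\lambda)g(t)$. Taking a singleton for $A$ now shows that the constant in (19) is always $\gamma=g(\lambda)$. Thus (a) holds with $\chi(c)=g(c\mathbf 1)$.

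For (b), let $E,F$ have direction $r$, and let $E\cap F$ be empty or of direction $r$. On the frame $\{E,F,E\cap F\}\setminus\{\varnothing\}$, the $n$ kernels $\mathcal B\mapsto\ell_i(\bigcap\mathcal B)$ are proportional to one another. They therefore define a profile $(m,\dots,m)$. If $E\cap F=\varnothing$, no focal set of $m$ contains both elements $E$ and $F$. Otherwise, a focal set contains the element $E\cap F$ if and only if it contains both $E$ and $F$. Both properties are preserved by intersections. By (R4) they hold for the focal sets of $\langle m,\dots,m\rangle$, and (18) gives (b).

*The representation.* Theorem 1 provides $k$ and kernels $K_\kappa$ satisfying (2). Every pair $(t,R)$, with $t\in(0,\infty)^n$ and $R\subseteq\Delta$ finite and nonempty, has the form $(\ell(\bigcap\mathcal B),d(\mathcal B))$. To see this, take a set with length vector $t$ and pad it twice to each direction in $R$. Stretching this $\mathcal B$ by $\lambda$ and using (19), we get
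$$\sum_{|\kappa|=k}t^\kappa\lambda^\kappa K_\kappa(\lambda R)=g(\lambda)\sum_{|\kappa|=k}t^\kappa K_\kappa(R).$$
Comparison of coefficients gives the second condition in (4). The first follows from $\Phi(\{E_0\})=1$.

Given a profile $\mathbf m$, divide $[0,1)\times\{i\}$ into intervals of lengths $m_i(B)$, one for each focal set $B$ of $m_i$. For $x\in C(\mathbf m)$, let $f(x)\in\mathcal U$ be the union, over all lines, of the intervals whose focal sets contain $x$. Then $\ell(\bigcap f(A))=\mathbf Q(A)$ and $d(f(A))=\rho(A)$. So (18) and (2) give (5) on the subsets of $C(\mathbf m)$. On all other nonempty sets, (5) follows from (R2).

*Uniqueness.* Take any system representing the rule, and apply (5) to $\mathbf m_{\mathcal S}$. For this profile, $\mathbf Q(\mathcal B)=\lambda\ell(\bigcap\mathcal B)$ and $\rho(\mathcal B)=\lambda d(\mathcal B)$ for some $\lambda$. By (4), $Q_{\mathbf m_{\mathcal S}}$ is proportional to the right-hand side of (2) formed with that system, which equals 1 at $\{E_0\}$. So the system satisfies (2). Since all pairs $(t,R)$ occur, $\Phi$ determines $k$ and the $K_\kappa$, and (16) determines $g$. □

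**Proof of Theorem 3.** An idempotent rule satisfies (R4). Under the first condition the rule is therefore admissible, and its degree satisfies $m^{\oplus k}=m$ for all normal $m$. A bba with contour function $(1,\frac12)$ on a two-element frame shows that $k=1$. The third condition implies the second by (6).

Finally, assume distributivity. Taking $m$ with a single focal set in (3) gives (R3). The vacuous bba is the vacuous extension of the only normal bba on a one-element frame, so by (R1) vacuous arguments give the vacuous result. Taking all $m_i$ vacuous in (3) then gives idempotency. □

**Proof of Theorem 4.** The geometric rule is the case of Example 1 with $k=1$, $g(t)=(t_1\cdots t_n)^{1/n}$, and all $w_\kappa=\frac1n$. It is clearly commutative, and it is admissible, idempotent, and distributive by Theorems 2 and 3.

For fixed $A$, the right-hand side of (7) is continuous in $\mathbf m$ where $A\subseteq C(\mathbf m)$. Since $Q_i(A)\le\pi_i(x)$ for $x\in A$, it is at most
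$$n\min_{x\in A}\big(\pi_1(x)\cdots\pi_n(x)\big)^{1/n}.$$
Its extension by zero is therefore continuous at all profiles. The normalizing constant is a linear function of these values and is positive at every profile, so the rule is continuous.

Now consider any commutative, idempotent admissible rule. Its degree is 1. By commutativity and (R1), the kernel $\Phi$ in the proof of Theorem 2 is invariant under permutations of the lines. Hence both $g$ and the linear form $t\mapsto\sum_it_iK_i(\{r_0\})$ are symmetric. The latter gives $K_i(\{r_0\})=\frac1n$.

A symmetric multiplicative function has the form $g(t)=\theta(t_1)\cdots\theta(t_n)$ with $\theta>0$. Since $\theta(c)^n=g(c\mathbf 1)=c$, the function $g$ is the geometric mean. By (4),
$$nK_i(\{\rho(x)\})=c_i(x)\qquad\text{for all }x\in C(\mathbf m).$$

Let $w_i$ be the weights of the kernel $A\mapsto nK_i(\rho(A))$ on $C(\mathbf m)$, so that $\sum_{T\ni x}w_i(T)=c_i(x)$. For nonempty $A\subseteq C(\mathbf m)$, formula (5) with its normalizing constant reads
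$$Q_{\mathbf m}(A)=\frac{\sum_iQ_i(A)\sum_{T\supseteq A}w_i(T)}{\sum_i\sum_{B\subseteq S}m_i(B)\sum_{T\cap B\ne\varnothing}w_i(T)}.$$
With $\max\varnothing=0$, we have
$$\sum_{T\supseteq A}w_i(T)\le\min_{x\in A}c_i(x)\qquad\text{and}\qquad\sum_{T\cap B\ne\varnothing}w_i(T)\ge\max_{x\in B\cap C(\mathbf m)}c_i(x).$$
For the geometric rule, each $w_i$ is carried by nested sets, and both inequalities are equalities. That rule therefore has both the largest numerator and the smallest denominator. For $A\not\subseteq C(\mathbf m)$, both commonalities are zero. □

**Proof of Theorem 5.** Let an admissible rule respect unanimity. For $r\in\Delta$, consider the profile on $\{a,b\}$ with $m_i(\{a,b\})=r_i$ and $m_i(\{a\})=1-r_i$. Then $\rho(a)=r_0$, $\rho(b)=r$, and $\mathbf Q(\{b\})=\mathbf Q(\{a,b\})=r$. By (5), the mass assigned to $\{b\}$ is a positive multiple of
$$\sum_{|\kappa|=k}r^\kappa\big(K_\kappa(\{r\})-K_\kappa(\{r_0,r\})\big).$$
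All terms are nonnegative, so all vanish. Thus $K_\kappa(\{r\})=K_\kappa(\{r_0,r\})$ for all $r$ and $\kappa$.

For $s\in\Delta$, the mapping $r\mapsto d(sr)$ is a bijection of $\Delta$ that sends $r_0$ to $s$. Applying (4) with $\lambda=s$ therefore gives
$$K_\kappa(\{r\})=K_\kappa(\{r,s\})\qquad\text{for all }r,s\in\Delta.$$
In particular, $K_\kappa(\{r\})$ is a constant $w_\kappa$. Moreover, on any finite $R$, the kernel $K_\kappa$ gives no weight to a set that contains one element of $R$ and omits another. Hence $K_\kappa(R)=w_\kappa$ for all $R$.

Now (4) says that $\sum_\kappa w_\kappa=1$, and that $g(\lambda)=\lambda^\kappa$ for all $\lambda$ whenever $w_\kappa>0$. So exactly one $w_\kappa$ is nonzero, as claimed.

Conversely, suppose that $Q_{\mathbf m}\propto\mathbf Q^\kappa$ on the common core, and that $m_i(\{b\})=0$ for all $i$. Then $a\in C(\mathbf m)$ and $\mathbf Q(\{b\})=\mathbf Q(\{a,b\})$. It follows that $Q_{\mathbf m}(\{b\})=Q_{\mathbf m}(\{a,b\})$, whether or not $b\in C(\mathbf m)$. So the rule respects unanimity.

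Idempotency forces $|\kappa|=1$. Commutativity forces $g(t)=t^\kappa$ to be symmetric, that is, $\kappa=j\mathbf 1$. These two conditions are incompatible, since $n\ge2$. □

**Proof of Theorem 6.** A rule of the form (8) satisfies (R1) and (R2), as in the proof of Theorem 2. Combining every argument with $m$ multiplies all $Q_i$ by the same function $Q$, and leaves $\rho$ unchanged on the new common core. The right-hand side of (8) is thus multiplied by $Q$, which is distributivity.

Conversely, assume the three properties. Distributivity implies commutation with unnormalized conditioning. The proof of (17) then applies without any rescaling, and yields (17) with $=$ in place of $\propto$ on both sides.

For $c\in(0,1]$, let $e_c$ be the bba with mass $c$ on the frame and $1-c$ on $\varnothing$. Its commonality is $c$ on all nonempty sets. Distributivity with $m=e_c$ shows that multiplying all $Q_i$ by $c$ multiplies $Q_{\mathbf m}$ by $c$.

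For a finite, nonempty $\mathcal S\subseteq\mathcal U$, choose $c>0$ with $c\,\ell_i(\bigcup\mathcal S)\le1$ for all $i$. Apply the rule to the bba's on $\mathcal S$ with commonality functions $\mathcal B\mapsto c\,\ell_i(\bigcap\mathcal B)$, and let $\Phi$ be the resulting commonality function divided by $c$. By the two preceding observations, $\Phi$ is a well-defined kernel on $\mathcal U$, and it satisfies condition (a) of Theorem 1 with $\chi$ the identity.

Let $E,F$ be as in condition (b), and let $\mathcal S=\{E,F,E\cap F\}\setminus\{\varnothing\}$. On this frame, $\ell_i(\bigcap\mathcal B)=r_iL(\mathcal B)$, where $L(\mathcal B)$ is the total length of $\bigcap\mathcal B$. For small $c$, the $i$-th argument is therefore the unnormalized combination of $e_{r_i}$ with the bba whose commonality function is $cL$.

The bba's $e_{r_i}$ are vacuous extensions from a one-element frame. By (R1), $\langle e_{r_1},\dots,e_{r_n}\rangle$ has a constant commonality $\gamma\ge0$ on the nonempty sets. Distributivity gives $\Phi=\gamma L$ on the subsets of $\mathcal S$, and this implies (b).

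If $\Phi=0$, take all $K_i=0$. Otherwise Theorem 1 applies, with $k=1$. In both cases (2) holds. For any $\mathbf m$ with nonempty common core, define $f$ by dividing the unit intervals as in the proof of Theorem 2. The intervals representing the focal set $\varnothing$ belong to no $f(x)$. The exact form of (17) gives $Q_{\mathbf m}(A)=\Phi(f(A))$ for nonempty $A\subseteq C(\mathbf m)$, which is the first case of (8). The second case follows from (R2). □
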